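# LETTING JOBS BID FOR THEIR PLACE IN A GREEDY MEAN FLOW-TIME SCHEDULE ON NON-IDENTICAL PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clark's QAD algorithm schedules jobs one row of the processing time array at a time, and its performance depends on how the rows are sorted. We ask what happens if each job chooses its own sort key, and is charged that key in addition to its contribution to the total flow-time. When the array is fixed or has independent random rows, every equilibrium is within 3/2 of optimal in expectation. This is a best bound for coarse correlated equilibria. The same argument gives, for every model with independent rows, a randomized sorting rule within 3/2 of the expected optimum. By contrast, every rule chosen without knowledge of the model loses a factor $\Omega(n^{1/4})$ on some array of $n$ jobs. For weighted flow-time, a variant in which each job also names its machine is a local mechanism, with payments, whose price of anarchy is exactly 3/2. Earlier local schemes achieved 32/15 without payments, and about 1.809 for pure equilibria under cost sharing.

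## 1. INTRODUCTION

There are $n$ jobs and $m$ machines, and job $i$ needs time $p_{ij}>0$ on machine $j$. Write $P_i$ for row $i$ of the array $P=(p_{ij})$ and $r_i$ for its smallest entry. Infinite entries are allowed, provided each $r_i$ is finite. All jobs are ready at time zero and run without interruption. The flow-time $f_i$ of job $i$ is the time at which it finishes. Let $F=\sum_i f_i$, and let $F_{OPT}$ be the least possible value of $F$.

Clark's Quick And Dirty (QAD) algorithm [6] fills the machines from the back. It keeps a coefficient $h_j$ for each machine, initially 1, and takes the jobs in a given order. For job $i$ it finds the machine minimizing $h_jp_{ij}$, choosing the lowest-numbered in a tie. It puts the job in front of those already there and adds 1 to $h_j$. The minimum value is the job's *contribution* $c_i$. We have

$$F=\sum_i c_i,\qquad r_i\le c_i\le nr_i. \tag{1}$$

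Clark proved that some order makes QAD optimal. He tried to approach that order by giving each row a key $t_i$ and taking the largest keys first. His most successful key was $r_i$ (the MIN rule), for which he proved the ratio $(n+1)/2$ and conjectured the ratio 2.

In this paper the jobs choose the keys. Job $i$ announces any $t_i\ge0$, equal keys are ordered by job number, and the job suffers the *loss*

$$L_i=c_i+t_i. \tag{2}$$

How good is the order that results?

Take, for example, $P_1=(4,5)$ and $P_2=(3,9)$. MIN takes job 1 first and obtains $F=10$, while the other order gives $F_{OPT}=8$. Being taken first is worth 1 to job 1 and 3 to job 2. In equilibrium, job 2 draws its key uniformly from $[0,1]$. Job 1 does likewise with probability 1/3 and otherwise announces 0. Job 2 is then taken first five times out of six, and $E[F]=8\frac13$.

The loss (2) is what a job's owner bears under a simple billing scheme. Each owner suffers its own flow-time, pays $p_{ij}$ to each of the $h_j-1$ jobs that it delays, and is compensated in the same way. Its net cost is then $c_i$, so QAD's choice of machine is also the owner's choice. The key is a fee. Dividing each fee among the other owners changes no incentive and makes all payments sum to zero, so that the owners' total cost is exactly $F$.

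Optimal schedules can be found centrally in polynomial time [1]. Caragiannis and Rathi [5] study orders for greedy assignment in general. With Mehlhorn they find an optimal order from $O(n^5)$ queries, whose answers are pooled by a central algorithm [4]. For jobs acting on their own, the closest work is that of Cole, Correa, Gkatzelis, Mirrokni and Olver [7], in which each job picks a machine and no money changes hands. For weighted flow-time they bound the price of anarchy (the worst ratio of an equilibrium to the optimum) by 4, 2.618 and 32/15 under three sequencing policies. Caragiannis, Gkatzelis and Vinci [3] give local cost shares whose pure equilibria are within $(5+\sqrt5)/4\approx1.809$ of optimal. Kashaev [11] reproves these bounds and reports the last as the best known ratio for a combinatorial algorithm. Using payments, we obtain 3/2.

Several of our tools are borrowed. Bidding for position in a queue goes back to Kleinrock [12], and compensation for delay is used by Heydenreich, Müller and Uetz [9]. Deviating to a uniformly random bid, computed from resampled opponents, is the method of Syrgkanis and Tardos [15] for auctions in which everyone pays. Random points of execution intervals appear in the rounding algorithm of Schulz and Skutella [14], and integrals of machine profiles appear in [7]. The new observation is that when keys are read as times, the fees collected pay for all the congestion that the deviating jobs meet.

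Section 2 shows that no sorting rule fixed in advance has a bounded ratio. Section 3 defines the game and proves two lemmas. Section 4 determines its worst case and shows that the jobs can learn their keys. Section 5 derives a sorting rule for each probabilistic model, Section 6 treats weighted jobs, and Section 7 concludes.

## 2. FIXED SORTING RULES

A *rule* is a list of functions giving keys $t_i=\rho_i(P_i,\omega)$, where $\omega$ is a random seed independent of $P$. The functions may differ from job to job and may share the seed. Clark's MIN, AVE, MAX and RAND are all rules.

On unit jobs with restricted machines, QAD is the usual greedy algorithm, so the lower bound of 4 in [8] already tells against the conjectured constant 2. In fact no constant is valid for any rule.

**Theorem 2-1.** Let $k\ge2$, $n=k^4+k^3$ and $m=k^3+2$. There is a random $n\times m$ array, with $F_{OPT}$ constant, on which every rule gives

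$$E[F]\ge\frac{k}{400}F_{OPT}.$$

This remains true if the jobs on each machine are afterwards resequenced.

*Proof.* Let $[x,y]$ denote the row with 1 on machine $x$, with $6k^2$ on machine $y$, and with $\infty$ elsewhere. Put $H=k^3$ and name the machines $a,b_1,\dots,b_H,c$. For each $l\le H$ create one *leader* with row $[a,b_l]$ and $k$ *followers* with row $[b_l,c]$. Number the machines and the jobs by independent uniformly random permutations. Running each leader after its followers on $b_l$ shows that

$$F_{OPT}\le H\left(\tfrac12k(k+1)+k+6k^2\right)\le8Hk^2. \tag{3}$$

We claim that a given follower is taken before its leader with probability at least 1/3. Fix the seed. Choose three distinct machines $x,y,z$ and three distinct job numbers uniformly at random, and give these jobs the rows $[x,y]$, $[y,z]$ and $[z,x]$. The rule orders them linearly. Hence the second precedes the first, or the third precedes the second, or the first precedes the third. These three events are equally likely. The first two jobs are distributed as a leader and one of its followers, which proves the claim.

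Call a leader *late* if at least $k/6$ of its followers are taken before it. The expected fraction taken before it is at least 1/3, so it is late with probability at least 1/5.

Followers always choose $b_l$, where the coefficient is at most $k+1<6k^2$. A late leader would therefore contribute more than $(k/6)6k^2=H$ on $b_l$. It would contribute at most $H$ on $a$, so it chooses $a$. If $Y$ leaders are late, then $F\ge Y^2/2$ however the machines are sequenced. Thus $E[F]\ge(E[Y])^2/2\ge H^2/50$, and (3) completes the proof. ■

By averaging, every rule has ratio $\Omega(n^{1/4})$ on some fixed array. In particular, Clark's conjecture is false, and no rule guarantees the optimal order.

## 3. KEYS CHOSEN BY THE JOBS

From now on the rows of $P$ are **independent** random vectors with $E[r_i]<\infty$. They need not be identically distributed, and a fixed array is a special case. Keys are assumed to have finite means.

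Suppose the jobs follow some rule. Let $c_i(s)$ be the contribution that job $i$ would have if its key alone were changed to $s$. A *deviation* for job $i$ is a key $\tau$ computed from $P_i$ and from fresh random choices, independent of $(P,\omega)$. The job's *regret* is

$$R_i=E[L_i]-\inf_\tau E[c_i(\tau)+\tau].$$

The rule is an *equilibrium* if $R_i\le0$ for all $i$. For a fixed array these are the coarse correlated equilibria, which include all pure and mixed Nash equilibria. For a random array they include all Bayes–Nash equilibria.

Let $N_j(s)$ be the number of jobs with key at least $s$ that QAD puts on machine $j$. Job $i$ is counted on one machine, for $0\le s\le t_i$, so

$$\sum_j\int_0^\infty N_j(s)\,ds=\sum_i t_i. \tag{4}$$

Let $N_j^{-i}(s)$ be the corresponding number when job $i$ is deleted from the problem. The jobs taken before $i$ always form an initial segment of that reduced run, and coefficients only grow. Hence $c_i(s)$ is non-increasing in $s$, and

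$$c_i(s)\le p_{ij}\bigl(1+N_j^{-i}(s)\bigr)\quad\text{for every } j. \tag{5}$$

The first lemma is a version of a familiar property of greedy matching [10].

**Lemma 3-1.** $N_j^{-i}(s)\le N_j(s)$ for all $i$, $j$ and $s$.

*Proof.* Carry out the full and reduced runs side by side, with coefficient vectors $h$ and $h'$. It suffices to show that $h'\le h$ after each job. The step for job $i$ raises only $h$.

Suppose another job $l$ chooses machine $a$ in the full run and machine $b$ in the reduced run. The inequality could be lost only if $a\ne b$ and $h'_b=h_b$. In that case

$$h_bp_{lb}=h'_bp_{lb}\le h'_ap_{la}\le h_ap_{la}\le h_bp_{lb}.$$

Both machines are then minimizers in both runs, and the tie-breaking convention gives both $a<b$ and $b<a$, which is impossible. ■

Fix an optimal schedule $S(P)$ for each array, say the lexicographically first. Let $Q$ be the sum of the processing times used in $S(P)$. Clearly $Q\le F_{OPT}$.

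We now single out one deviation, called *simulation*. Job $i$ keeps its own row and draws fresh copies of all the others. In the schedule $S$ for the resulting array, it runs on some machine $\mu_i$ during an interval $I_i$ of length $q_i$. It announces a uniformly random point $s_i$ of $I_i$.

The simulated array is distributed as $P$, and the midpoint of $I_i$ lies $q_i/2$ before the job finishes. Therefore

$$\sum_iE[s_i]=E[F_{OPT}]-\tfrac12E[Q]. \tag{6}$$

**Lemma 3-2.** Whatever rule the jobs follow,

$$\sum_iE[c_i(s_i)]\le E[Q]+\sum_iE[t_i].$$

*Proof.* Put $\bar N_j(s)=E[N_j(s)]$, which is not random. The functions $N_j^{-i}$ depend only on the seed and on the actual rows of the other jobs. They are therefore independent of $(\mu_i,I_i,s_i)$. Apply (5) with $j=\mu_i$, and then Lemma 3-1, to get

$$E[c_i(s_i)]\le E\bigl[q_i\bigl(1+\bar N_{\mu_i}(s_i)\bigr)\bigr]=E[q_i]+E\int_{I_i}\bar N_{\mu_i}(s)\,ds.$$

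The right side depends only on the distribution of $(\mu_i,I_i)$. We may thus evaluate it for all $i$ on the single schedule $S(P)$, in which the intervals on any one machine do not overlap. The sum over $i$ is then at most

$$E[Q]+\sum_j\int_0^\infty\bar N_j(s)\,ds,$$

and (4) gives the result. ■

## 4. WORST CASE PERFORMANCE

**Theorem 4-1.** If the rows are independent, then under every rule

$$E[F]\le E[F_{OPT}]+\tfrac12E[Q]+\sum_iR_i. \tag{7}$$

In particular, every equilibrium has $E[F]\le\frac32E[F_{OPT}]$.

*Proof.* Use (1), the definition of regret, Lemma 3-2 and (6) in turn:

$$
\begin{aligned}
E[F]+\sum_iE[t_i]&=\sum_iE[L_i]\\
&\le\sum_i\bigl(E[c_i(s_i)]+E[s_i]+R_i\bigr)\\
&\le E[Q]+\sum_iE[t_i]+E[F_{OPT}]-\tfrac12E[Q]+\sum_iR_i.
\end{aligned}
$$

The fees cancel, leaving (7). ■

**Theorem 4-2.** The constant 3/2 is a best bound, even for fixed arrays.

*Proof.* Let $m\ge4$, $0<\epsilon\le1/4$ and $\lambda=2-\epsilon$. Take jobs $0,1,\dots,m$. Set $p_{ii}=1$ for $i\ge1$, and let every other entry be $\lambda$.

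An empty machine costs any job at most $\lambda$, and an occupied one costs at least 2. So, in any order, the first $m$ jobs occupy all the machines. Each takes its own machine if it has one and that machine is empty, and otherwise the lowest-numbered empty machine. The job taken last contributes twice its row minimum.

Let the seed draw $t$ uniformly from $[0,1]$. Independently, let it *favor* each job $i\ge1$ with probability $\pi=1/(2-2\epsilon)\le2/3$. Favored jobs announce $t+\epsilon$. The others, including job 0, announce $t$.

The favored jobs take their own machines. Let $i_1<i_2<\cdots$ be the unfavored jobs other than 0. Job 0 takes machine $i_1$, job $i_1$ takes machine $i_2$, and so on. Each of $i_1,i_2,\dots$ finds its own machine occupied and contributes $\lambda$ or 2. Hence, for $i\ge1$,

$$E[L_i]\le\tfrac12+\pi(1+\epsilon)+2(1-\pi)=2=r_i+1.$$

Job 0 is last only when all the others are favored, so

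$$E[L_0]=\tfrac12+\lambda+\lambda\pi^m\le r_0+1.$$

A job that deviates to a key $s$ is last whenever $s<t$. Since $r_i\ge1$, its expected loss is at least

$$s+r_i+r_i\max(0,1-s)\ge r_i+1.$$

The rule is therefore an equilibrium.

Finally, $E[F]\ge m(\pi+(1-\pi)\lambda)$ and $F_{OPT}\le m+2\lambda$. The ratio of these two quantities tends to 3/2 as $m\to\infty$ and $\epsilon\to0$. ■

Inequality (7) does not require an exact equilibrium, and small regrets can be reached by trial and error. We use the bandit algorithm Exp3 [2, Theorem 3.1]. In each of $T$ rounds it picks one of $A$ actions and observes only the loss of that action. Suppose the losses lie in $[0,D]$; they may depend on earlier rounds. Then its expected average loss exceeds that of any fixed action by at most

$$D\sqrt{2A\ln A/T}. \tag{8}$$

**Theorem 4-3.** Let $P$ be fixed and $0<\epsilon\le1$. Each job can choose its keys, knowing only $n$, $\epsilon$, $r_i$ and its own past contributions, so that over $T=O(n^3\epsilon^{-3}\log(2n/\epsilon))$ runs of QAD the expected average of $F$ is at most $(\frac32+2\epsilon)F_{OPT}$.

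*Proof.* Job $i$ runs Exp3 on the keys $0,\epsilon r_i,2\epsilon r_i,\dots,\lceil n/\epsilon\rceil\epsilon r_i$. Here $A=\lceil n/\epsilon\rceil+1$, and by (1) we may take $D=3nr_i$. For $T\ge18n^2A\ln A/\epsilon^2$, the quantity (8) is at most $\epsilon r_i$.

Restricting the keys costs little. By (1), a key above $nr_i$ is worse than the key 0. Any other key can be rounded up to an allowed one, which does not raise the contribution and raises the fee by at most $\epsilon r_i$.

Now regard the keys of a uniformly chosen run as a rule. Its regrets satisfy $R_i\le2\epsilon r_i$. Since $\sum_ir_i\le F_{OPT}$, the result follows from (7). ■

This is far slower than solving the problem centrally. Its point is that no job needs to know anything about another.

## 5. AVERAGE PERFORMANCE

Clark tested his rules on two models with independent rows. We now show that every such model has a good rule, whether or not the jobs are selfish. Let SIM be the rule in which each job takes the key $s_i$ of Section 3, using its own independent random choices. When the rows are identically distributed and $S$ treats job numbers symmetrically (which can be arranged by first renumbering at random), SIM applies the same randomized function to every row.

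**Theorem 5-1.** If the rows are independent, then under SIM

$$E[F]\le E[F_{OPT}]+\tfrac12E[Q]\le\tfrac32E[F_{OPT}].$$

*Proof.* Under SIM, replacing job $i$'s key by a fresh simulation does not change the joint distribution of rows and keys. Hence $E[c_i]=E[c_i(s_i)]$ and $E[t_i]=E[s_i]$. Substitute these into Lemma 3-2 and use (6). ■

Independence cannot be dropped. The array of Theorem 2-1 defeats even a rule designed with its distribution in hand.

When jobs greatly outnumber machines, the term $Q$ is negligible.

**Corollary 5-1.** Suppose the rows are independent. Suppose also that, for each $i$, the largest finite entry of $P_i$ has mean at most $\bar p$, and $\Pr(r_i\ge a)\ge1/2$, where $a>0$. Then SIM and all equilibria satisfy

$$\frac{E[F]}{E[F_{OPT}]}\le1+\frac{4m\bar p}{an}.$$

*Proof.* We have $E[Q]\le n\bar p$. Let $Y$ be the number of jobs with $r_i\ge a$. If a schedule puts $Y_j$ of them on machine $j$, its total flow-time is at least $a\sum_jY_j^2/2\ge aY^2/(2m)$. Since $E[Y]\ge n/2$, it follows that $E[F_{OPT}]\ge an^2/(8m)$. Now apply Theorems 4-1 and 5-1. ■

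In Clark's Model I the entries are integers from 1 to 100, and he let $m$ grow as $\log n$. For that model the corollary gives the ratio $1+O((\log n)/n)$.

## 6. EXTENSION TO THE WEIGHTED CASE

Now let job $i$ have a weight $w_i>0$. The objective is $G=\sum_iw_if_i$, whose minimization is NP-hard. The proof of Lemma 3-1 relies on coefficients that grow in equal steps, and it does not carry over. We avoid the need for it by making each job name its machine in advance. We also exchange the roles of time and weight, which gives the following mechanism.

> All jobs simultaneously name a machine and a bid $b_i\ge0$. Each machine runs its jobs in order of non-increasing bid, breaking ties by job number. It charges each job its bid per unit of running time.

A job on machine $j$ has loss $w_if_i+b_ip_{ij}$. The machines need no advance knowledge of weights or processing times, and each fee can again be divided among the other owners.

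Rules, regrets and equilibria are defined as in Section 3, with the pair $(w_i,P_i)$ in place of the row and a machine and bid in place of the key. We assume that $G_{OPT}$ and the losses have finite means.

**Theorem 6-1.** If the pairs $(w_i,P_i)$ are independent, then under every rule

$$E[G]\le\tfrac32E[G_{OPT}]+\sum_iR_i.$$

*Proof.* Let $M_j(b)$ be the total processing time of the jobs on machine $j$ that bid at least $b$, and put $\bar M_j(b)=E[M_j(b)]$. If $B$ is the sum of the fees, then as in (4),

$$\sum_j\int_0^\infty\bar M_j(b)\,db=E[B].$$

Let job $i$ simulate an optimal schedule as before. In it, the job runs for time $q_i$ on machine $\mu_i$ and is followed there by jobs of total weight $W_i$. The job deviates by naming $\mu_i$ and bidding a uniformly random point $b$ of $J_i=[W_i,W_i+w_i]$.

The actions of the other jobs are independent of this deviation. Given the simulation and $b$, the expected wait is therefore at most $\bar M_{\mu_i}(b)$. Thus the expected loss is at most

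$$E\Bigl[w_iq_i+\int_{J_i}\bar M_{\mu_i}(b)\,db+q_i\bigl(W_i+\tfrac12w_i\bigr)\Bigr]. \tag{9}$$

Evaluate all these expectations on a single optimal schedule. The intervals $J_i$ belonging to one machine do not overlap. Moreover $\sum_iq_i(W_i+w_i)=G_{OPT}$, and so $\sum_iw_iq_i\le G_{OPT}$. The sum of (9) over $i$ is therefore at most $\frac32E[G_{OPT}]+E[B]$. The actual losses sum to $G+B$, and the fees cancel. ■

Call a mechanism *local* if the jobs simultaneously name a machine and send it a message, and each machine determines its schedule and charges from the data and messages of its own jobs. We require all machines to use the same procedure, which may be randomized or preemptive. This class contains the schemes of [3] and the three policies of [7]. The next proof uses the example known for shortest-first sequencing [13].

**Theorem 6-2.** On $n$ identical jobs and $n$ identical machines, the mechanism above has a mixed Nash equilibrium with

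$$E[G]\ge\Bigl(\frac32-\frac1{2n}\Bigr)G_{OPT}.$$

So does every local mechanism with finitely many possible messages.

*Proof.* Let all weights and times be 1, so that $G_{OPT}=n$. Consider the auxiliary game in which the jobs choose only their messages, while their machines are drawn independently and uniformly.

With finitely many messages, this game has a mixed Nash equilibrium. For our mechanism, independent uniform bids on $[0,1-1/n]$ form one, since each bid in that range has expected loss $2-1/n$ and higher bids lose more.

Against such play, all machines look alike to each job. Choosing the machine uniformly is thus a best response, and we have an equilibrium of the full game.

A machine with $k$ jobs has total flow-time at least $k+\binom k2$. Each pair of jobs shares a machine with probability $1/n$. Hence $E[G]\ge n+(n-1)/2$. ■

The price of anarchy of our mechanism is therefore exactly 3/2. Repeated bidding also gives an algorithm.

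**Corollary 6-1.** For a fixed weighted problem and $0<\epsilon\le1$, bidding by Exp3 for a number of rounds polynomial in $n$, $m$ and $1/\epsilon$ produces schedules whose expected average $G$ is at most $(\frac32+2\epsilon)G_{OPT}$.

*Proof.* Put $U=\sum_iw_ir_i$. We first check that $U\le G_{OPT}\le nU$. The lower bound is clear. For the upper bound, place each job on a fastest machine and sequence by non-decreasing $r_i/w_i$. If $l$ runs before $i$, then $w_ir_l\le w_lr_i$, and so

$$w_ir_l\le\sqrt{w_ir_i\,w_lr_l}\le\tfrac12(w_ir_i+w_lr_l).$$

Summing over pairs gives $G\le U+\frac12(n-1)U\le nU$.

Let $\delta=\epsilon U/n$ and $K=\lceil n^2/\epsilon\rceil$, so that $K\delta\ge G_{OPT}$. Allow job $i$ only the machines with $w_ip_{ij}\le K\delta$, and only the bids whose fee $b_ip_{ij}$ is one of $\delta,2\delta,\dots,K\delta$. This leaves at most $mK$ actions.

If $l$ runs before $i$ on machine $j$, then $b_l\ge b_i$, and so $p_{lj}\le K\delta/b_i\le Kp_{ij}$. Every loss is therefore at most $2nK^2\delta$. After polynomially many rounds, (8) is at most $\delta$.

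The deviation in the proof of Theorem 6-1 uses an allowed machine, and its fee is at most $q_i(W_i+w_i)\le G_{OPT}$. Rounding the fee up to an allowed value costs at most $\delta$ and does not delay the job. That proof thus applies to a uniformly chosen round, with $2\delta$ in place of $R_i$. Finally, $2n\delta\le2\epsilon G_{OPT}$. ■

This randomized algorithm solves no relaxation, and it improves the ratio 1.809 of [3, 11]. Algorithms that round a relaxation do better still [16].

## 7. CONCLUSION

No function of a single row, fixed in advance, gives QAD a bounded ratio. Charging the jobs for their keys brings the equilibrium ratio down to 3/2 when the rows are fixed or independent, and the proof supplies a sorting rule for every such model. With weights, the same idea gives a local mechanism that matches the lower bound of Theorem 6-2.

Three questions remain. The example of Theorem 4-2 uses correlated keys, and we do not know whether Nash equilibria of the QAD game stay below some smaller constant. They might, since a job in that game sees the coefficients before it chooses a machine, and Theorem 6-2 does not apply. We also do not know the best constant attainable by a rule tailored to a model. Finally, it would be useful to reduce the number of runs in Theorem 4-3 to a power of $\log n$.
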